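\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asm}{Assumption}[section]
\newcommand{\Norm}[1]{\| #1 \|}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof for Stochastic Bilevel Optimization\\ with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits nonconvex-strongly-convex bilevel optimization when the gradient noise has only a bounded moment of order $p\in(1,2]$.
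Liu and Luo showed that their method N$^2$SBA finds an $\epsilon$-stationary point with $\tilde\fO\big(\kappa^{\frac{7p-3}{p-1}}\sigma^{\frac{p}{p-1}}\epsilon^{-\frac{4p-2}{p-1}}\big)$ stochastic gradients, in expectation and with high probability, where $\kappa$ is the condition number and $\sigma$ is the noise level.
We prove both guarantees for the same algorithm by one short argument that uses only textbook calculus and probability.
The main step is a pointwise inequality for one clipped update. It replaces the bias and variance estimates, the Bernstein inequality and the induction over inner iterations on which the original proof depends.
The argument also removes the polynomial dependence on the initial distance from the in-expectation bound, and it carries over to minimax problems.
\end{abstract}

\section{Introduction}

We study the bilevel problem
\begin{equation}\label{eq:bilevel}
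\min_{x\in\BR^{d_x}}\varphi(x)\coloneqq f(x,y^*(x)),\qquad y^*(x)\coloneqq\argmin_{y\in\BR^{d_y}}g(x,y),
\end{equation}
where $f$ and $g$ are smooth, $g$ is strongly convex in $y$, and both functions are accessed through a stochastic first-order oracle (SFO).

For noise of bounded variance, the early algorithms for (\ref{eq:bilevel}) needed second-order information \cite{ghadimi}.
Kwon et al.\ \cite{kwon} gave a penalty method that uses gradients alone. Its SFO complexity was later reduced to $\tilde\fO(\epsilon^{-6})$ \cite{chennear,chenfaster}, and this exponent is optimal \cite{gu}.
Liu and Luo \cite{liuluo} treated noise with a bounded $p$-th central moment.
Their nested-loop normalized stochastic bilevel approximation (N$^2$SBA) has the SFO complexity
\begin{equation}\label{eq:rate}
\tilde\fO\Big(\Delta\,\ell^{\frac{2p-1}{p-1}}\,\kappa^{\frac{7p-3}{p-1}}\,\sigma^{\frac{p}{p-1}}\,\epsilon^{-\frac{4p-2}{p-1}}\Big)
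\end{equation}
in the notation of Section~\ref{sec:prelim}.

The proof in \cite{liuluo} is the only one we know.
It treats expectation and high probability separately, and it imports two substantial results: the smoothness of a penalized value function \cite{chennear}, and a high-probability theorem for clipped stochastic gradient descent (SGD) \cite{sadiev}.
The first can be avoided by viewing the search direction as an estimate of $\nabla\varphi$, as Chen et al.\ \cite{chenfaster} do under bounded variance.
The second contains most of the difficulty.
Its proof splits the clipping error into a bias and a centered part, bounds the resulting sums one at a time, and applies Bernstein's inequality inside an induction over the iterations.
Later analyses for convex objectives \cite{nguyen,jiang,nekrasova} remove the union bound over iterations but keep the splitting.
The recent bound of Liu \cite{liulast} for smooth strongly convex objectives forgets the initial point only at a polynomial rate, whereas (\ref{eq:rate}) is logarithmic in the initial distance.

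In this paper, we prove (\ref{eq:rate}) without importing either result and without splitting the clipping error.
Let $u_k$ be the inner-loop error divided by a geometrically shrinking radius.
We show that, while $\Norm{u_k}\le1$, a clipped step multiplies $\exp(\Lambda\Norm{u_k}^2)$ by at most
\[
1+(\text{a linear function of }v)+2\Norm{v}^p,
\]
where $v$ is the rescaled noise \emph{before} clipping and $\Lambda$ is a confidence parameter.
The linear term has mean zero and the last term is the moment assumed to be bounded, so Markov's inequality finishes the inner loop.
The outer loop then needs each mini-batch to be accurate only with probability $7/8$, and one inequality gives both guarantees.
Table~\ref{tbl:compare} compares the two proofs.

\begin{table}[t]
\caption{The ingredients of the two proofs of (\ref{eq:rate}) for N$^2$SBA.}\label{tbl:compare}
\centering\small
\begin{tabular}{p{0.14\textwidth}p{0.43\textwidth}p{0.33\textwidth}}
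\toprule
Step & Liu and Luo \cite{liuluo} & This paper\\
\midrule
Penalty & Value, gradient and smoothness bounds for the penalized value function, from \cite{kwon,chennear} & One Taylor expansion (Lemma~\ref{lem:bias})\\\addlinespace
Inner loop & The clipped SGD theorem of \cite{sadiev}, and a second version in expectation & One pointwise inequality and Markov's inequality (Lemma~\ref{lem:inner})\\\addlinespace
Outer loop & Two analyses, using the martingale inequalities of \cite{hubler,liorabona} & One analysis (Lemma~\ref{lem:outer})\\\addlinespace
Warm starts & Four inductions & One union bound\\
\bottomrule
\end{tabular}
\end{table}

Several ideas come from earlier work.
The algorithm and the warm-start argument are from \cite{liuluo}, and the shrinking clipping levels follow \cite{sadiev}.
The pointwise inequality is modeled on Catoni's device for robust mean estimation \cite{catoni} and its $p$-th moment versions \cite{wangramdas,bhatt}.
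Exponential potentials are classical in drift analysis \cite{hajek}, and Nguyen et al.\ \cite{nguyen} used exponential supermartingales for clipped methods.
Our outer-loop lemma is a variant of the analysis of normalized SGD in \cite{cutkosky,hubler}, phrased for estimates that are accurate with a fixed probability as in \cite{bandeira}.
What we add is the application of a Catoni-type bound to the whole clipped update, and the short proof that results.

\paragraph{Paper Organization}
Section~\ref{sec:prelim} lists the assumptions.
Section~\ref{sec:bilevel} recalls N$^2$SBA and states three lemmas and the two guarantees.
Section~\ref{sec:minimax} treats minimax problems, and Section~\ref{sec:conclusion} concludes.
The appendices contain all proofs. No cited result is used in them.

\section{Preliminaries}\label{sec:prelim}

We work under the assumptions of \cite{liuluo}. Norms are Euclidean for vectors and spectral for matrices.

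\begin{asm}\label{asm:smooth}
In problem (\ref{eq:bilevel}):
(a) $f$ is twice continuously differentiable, $\Norm{\nabla_yf}\le C_f$, and $\nabla f$ is $L_f$-Lipschitz;
(b) $g$ is $\mu$-strongly convex in $y$, $\nabla g$ is $L_g$-Lipschitz, and $\nabla^2g$ is $\rho_g$-Lipschitz;
(c) $\inf\varphi>-\infty$.
\end{asm}

We write $\ell\coloneqq\max\{C_f,L_f,L_g,\rho_g\}$ and $\kappa\coloneqq\ell/\mu\ge1$.
The next statement is due to Ghadimi and Wang \cite{ghadimi}, and we reprove it in Appendix~\ref{app:support}.

\begin{prop}\label{prop:smooth}
Under Assumption~\ref{asm:smooth}, the map $y^*$ is $\kappa$-Lipschitz and $\nabla\varphi$ is $8\ell\kappa^3$-Lipschitz.
\end{prop}

\begin{asm}\label{asm:noise}
The oracle returns unbiased estimates $\nabla F(x,y;\xi)$ and $\nabla G(x,y;\zeta)$ of $\nabla f(x,y)$ and $\nabla g(x,y)$. For some $p\in(1,2]$ and $\sigma>0$ and all $(x,y)$,
\[
\BE\Norm{\nabla F(x,y;\xi)-\nabla f(x,y)}^p\le\sigma^p
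\qquad\text{and}\qquad
\BE\Norm{\nabla G(x,y;\zeta)-\nabla g(x,y)}^p\le\sigma^p .
\]
\end{asm}

Throughout, $q\coloneqq p/(p-1)$.
For the initial point $(x_0,y_{\rm init})$, we fix $R_0\ge\Norm{y_{\rm init}-y^*(x_0)}$ and a positive $\Delta\ge\varphi(x_0)-\inf\varphi$.
The notation $\fO(\cdot)$ hides absolute constants, and $\tilde\fO(\cdot)$ also hides logarithms.
We set $\clip(v,\tau)\coloneqq\min\{\Norm v,\tau\}\,v/\Norm v$, with the convention $v/\Norm v=0$ for $v=0$.

\section{Nested-loop Normalized Stochastic Bilevel Approximation}\label{sec:bilevel}

We first recall the method of \cite{liuluo} and fix its parameters, and then state the convergence results.

\subsection{The Algorithm Design}

Fix an accuracy $\epsilon>0$ and a penalty $\lambda\ge\max\{1,\,2L_f/\mu,\,\ell\kappa^3/\epsilon\}$.
The functions $f(x,\cdot)+\lambda g(x,\cdot)$ and $\lambda g(x,\cdot)$ are then $(\lambda\mu/2)$-strongly convex and $2\lambda\ell$-smooth.
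Let $y_\lambda^*(x)$ be the minimizer of the first; the second is minimized at $y^*(x)$.
Each round of Algorithm~\ref{alg:main} approximates these two points by clipped SGD. It then takes a normalized step along a mini-batch estimate of
\[
D(x,y,z)\coloneqq\nabla_xf(x,y)+\lambda\big(\nabla_xg(x,y)-\nabla_xg(x,z)\big).
\]

\begin{algorithm}[t]
\caption{N$^2$SBA \cite{liuluo}. All samples are drawn independently.}\label{alg:main}
\begin{algorithmic}[1]
\STATE $y\gets y_{\rm init}$,\quad $z\gets y_{\rm init}$
\FOR{$t=0,\dots,T-1$}
\FOR{$k=0,\dots,K-1$}
\STATE draw $\xi,\zeta,\zeta'$
\STATE $y\gets y-\eta\clip\big(\nabla_yF(x_t,y;\xi)+\lambda\nabla_yG(x_t,y;\zeta),\,\tau_k\big)$
\STATE $z\gets z-\eta\clip\big(\lambda\nabla_yG(x_t,z;\zeta'),\,\tau_k\big)$
\ENDFOR
\STATE set $(y_t,z_t)=(y,z)$ and draw $\xi_i,\zeta_i$ for $i=1,\dots,M$
\STATE $g_t=\frac1M\sum_{i=1}^M\big[\nabla_xF(x_t,y_t;\xi_i)+\lambda\big(\nabla_xG(x_t,y_t;\zeta_i)-\nabla_xG(x_t,z_t;\zeta_i)\big)\big]$
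\STATE $x_{t+1}=x_t-\eta_x\,g_t/\Norm{g_t}$
\ENDFOR
\STATE \textbf{return} $\hat x$ drawn uniformly from $x_1,\dots,x_T$
\end{algorithmic}
\end{algorithm}

Given $\eta_x$, $T$ and $\delta\in(0,1]$, we choose the remaining parameters as
\begin{equation}\label{eq:params}
\begin{gathered}
r=\frac{512\epsilon}{\lambda\ell},\qquad
R=2\Big(R_0+r+\frac{2\kappa}{\lambda}+\kappa\eta_x\Big),\qquad
\Lambda=2\ln\frac{4T}{\delta},\qquad
M=\Big\lceil\Big(\frac{\lambda\sigma}{\epsilon}\Big)^q\Big\rceil,\\
K=\Big\lceil\Lambda\ln\frac Rr\cdot\max\Big\{64\kappa,\Big(\frac{\lambda\kappa\sigma}{\epsilon}\Big)^q\Big\}\Big\rceil,\qquad
\eta=\frac{2\ln(R/r)}{\lambda\mu K},\qquad
\tau_k=\frac{R\,e^{-\eta\lambda\mu(k+1)/2}}{4\eta\Lambda}.
\end{gathered}
\end{equation}
The accuracy guarantees below also hold for any larger $K$ and $M$.

\subsection{Convergence Analysis}

The first lemma compares $D$ with the hyper-gradient. It is essentially Lemma~3.1 of Kwon et al.\ \cite{kwon}.

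\begin{lem}\label{lem:bias}
Under Assumption~\ref{asm:smooth}, for all $x,y,z$ we have $\Norm{y_\lambda^*(x)-y^*(x)}\le\kappa/\lambda$ and
\[
\Norm{D(x,y,z)-\nabla\varphi(x)}\le\frac{3\ell\kappa^3}{\lambda}+2\lambda\ell\Norm{y-y_\lambda^*(x)}+\lambda\ell\Norm{z-y^*(x)}.
\]
\end{lem}

The second lemma handles the inner loop. Up to logarithms, its rate is that of Sadiev et al.\ \cite{sadiev}. Its proof, in Appendix~\ref{app:inner}, is our main simplification.

\begin{lem}\label{lem:inner}
Let $h$ be $\ell_h$-smooth and $\mu_h$-strongly convex with minimizer $y^*$. Let $\nabla H(y;\nu)$ be an unbiased estimate of $\nabla h(y)$ with $\BE\Norm{\nabla H(y;\nu)-\nabla h(y)}^p\le\sigma_h^p$.
For $0<r<R$ and $\Lambda\ge1$, take
\[
K\ge\Lambda\ln\frac Rr\cdot\max\Big\{\frac{16\ell_h}{\mu_h},\Big(\frac{128\sigma_h}{\mu_hr}\Big)^q\Big\},\qquad
\eta=\frac{\ln(R/r)}{\mu_hK},\qquad
\tau_k=\frac{R\,e^{-\eta\mu_h(k+1)}}{4\eta\Lambda}.
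\]
If $\Norm{\hat y_0-y^*}\le R/2$ and $\hat y_{k+1}=\hat y_k-\eta\clip(\nabla H(\hat y_k;\nu_k),\tau_k)$ with independent samples $\nu_k$, then
\[
\BP\big(\Norm{\hat y_K-y^*}>r\big)\le e^{-\Lambda/2}.
\]
\end{lem}

The third lemma handles the outer loop. In our application, $B_t$ is the event that the $t$-th mini-batch is inaccurate, and $\fE$ is the event that all inner loops succeed.

\begin{lem}\label{lem:outer}
Let $\varphi$ be any $L$-smooth function with $\varphi(x_0)-\inf\varphi\le\Delta$, and let $x_{t+1}=x_t-\eta_xg_t/\Norm{g_t}$, with $(x_t)$ adapted to a filtration $(\fF_t)$.
Suppose that an event $\fE$ and events $B_t\in\fF_{t+1}$ satisfy, for some $\gamma\ge0$ and all $t<T$,
\[
\BP(B_t\mid\fF_t)\le\tfrac18\qquad\text{and}\qquad\Norm{g_t-\nabla\varphi(x_t)}\le\gamma\ \text{ on }\fE\setminus B_t .
\]
Put $A=\Delta/(\eta_xT)+L\eta_x$ and $\bar a=\frac1T\sum_{t=0}^{T-1}\Norm{\nabla\varphi(x_t)}$. Then for every $s>0$,
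\[
\BE[\bar a]\le4\gamma+\big(6+T\,\BP(\fE^c)\big)A
\qquad\text{and}\qquad
\BP\big(\bar a>4\gamma+(2+4s)A\big)\le e^{-s}+\BP(\fE^c).
\]
\end{lem}

These lemmas give Theorems 3.1 and 3.2 of \cite{liuluo}.
Our statements hold for every $\epsilon>0$. The oracle count takes the form (\ref{eq:rate}) when
\begin{equation}\label{eq:regime}
\lambda=\ell\kappa^3/\epsilon\ge\max\{1,2L_f/\mu\}\qquad\text{and}\qquad\epsilon^2\le\ell\kappa^3\min\{\Delta,\sigma\}.
\end{equation}
This range of small $\epsilon$ is implicit in \cite{liuluo}. The proof there needs the same bounds on $\lambda$ up to constants, and the second condition says that the values prescribed there for $T$ and $M$ are at least one.

\begin{thm}\label{thm:exp}
Under Assumptions~\ref{asm:smooth} and~\ref{asm:noise}, run Algorithm~\ref{alg:main} with (\ref{eq:params}) and
\[
\eta_x=\frac{\epsilon}{\ell\kappa^3},\qquad T=\Big\lceil\frac{\Delta\ell\kappa^3}{\epsilon^2}\Big\rceil,\qquad\delta=\frac1T .
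\]
Then $\BE\Norm{\nabla\varphi(\hat x)}=\fO(\epsilon)$.
The number of SFO calls is $\tilde\fO\big(T(\kappa+(\lambda\kappa\sigma/\epsilon)^q)\big)$, which is (\ref{eq:rate}) under (\ref{eq:regime}).
\end{thm}

The in-expectation bound of \cite{liuluo} has the further term $\tilde\fO(\Delta\ell^3\kappa^6R_0\epsilon^{-4})$. Here $R_0$ enters only through $\ln(R/r)$.

\begin{thm}\label{thm:hp}
Under Assumptions~\ref{asm:smooth} and~\ref{asm:noise}, let $\delta\in(0,1)$ and run Algorithm~\ref{alg:main} with (\ref{eq:params}) and
\[
\eta_x=\sqrt{\frac{\Delta}{\ell\kappa^3T}},\qquad T=\Big\lceil\frac{\Delta\ell\kappa^3\ln^2(2/\delta)}{\epsilon^2}\Big\rceil .
\]
Then $\frac1T\sum_{t=0}^{T-1}\Norm{\nabla\varphi(x_t)}=\fO(\epsilon)$ with probability at least $1-\delta$.
The number of SFO calls is $\tilde\fO\big(T(\kappa+(\lambda\kappa\sigma/\epsilon)^q)\big)$, which is (\ref{eq:rate}) under (\ref{eq:regime}), with polylogarithmic dependence on $1/\delta$.
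\end{thm}

Under (\ref{eq:regime}), our parameters have the orders used in \cite{liuluo}.
The radius is $R=\fO\big(R_0+\epsilon^2/(\ell^2\kappa^3)+\epsilon/(\ell\kappa^2)\big)$, the inner stepsize is $1/(\lambda\mu K)$ up to a logarithm, and the clipping levels decay geometrically from $\tilde\fO(R/\eta)$.

\section{Application to Nonconvex-Strongly-Concave Minimax Optimization}\label{sec:minimax}

The same lemmas recover the minimax bounds of \cite{liuluo}.
Let $f$ be $\ell$-smooth and $\mu$-strongly concave in $y$, with maximizer $y^*(x)$ and an oracle as in Assumption~\ref{asm:noise}.
Suppose that $\Phi(x)\coloneqq\max_yf(x,y)$ is bounded below, and define $\kappa$, $R_0$ and $\Delta$ as before, with $\Phi$ in place of $\varphi$.
The method N$^2$SGDA of \cite{liuluo} is Algorithm~\ref{alg:main} with a single inner sequence, run on $-f(x_t,\cdot)$, and with $g_t=\frac1M\sum_{i=1}^M\nabla_xF(x_t,y_t;\xi_i)$.

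\begin{thm}\label{thm:minimax}
Choose $\eta_x,T,\delta$ as in Theorem~\ref{thm:exp} or Theorem~\ref{thm:hp}, with $\ell\kappa$ in place of $\ell\kappa^3$.
Set $r=128\epsilon/\ell$, $R=2(R_0+r+\kappa\eta_x)$, $\Lambda=2\ln(4T/\delta)$ and $M=\lceil(\sigma/\epsilon)^q\rceil$.
Take the least $K$, and the corresponding $\eta$ and $\tau_k$, allowed by Lemma~\ref{lem:inner} for $(\ell_h,\mu_h,\sigma_h)=(\ell,\mu,\sigma)$.
Then N$^2$SGDA satisfies the accuracy guarantee of the chosen theorem for $\Phi$. If $\epsilon^2\le\Delta\ell\kappa$, the number of SFO calls is
\[
\tilde\fO\Big(\Delta\ell\,\kappa^{\frac{2p-1}{p-1}}\sigma^{\frac p{p-1}}\epsilon^{-\frac{3p-2}{p-1}}+\Delta\ell\kappa^2\epsilon^{-2}\Big).
\]
\end{thm}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have given one elementary proof of both guarantees for N$^2$SBA.
It uses only two properties of clipping: vectors of norm at most $\tau$ are unchanged, and every output has norm at most $\tau$.
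The theorems therefore also hold if oversized gradients are discarded.
We have not revisited the lower bound of \cite{liuluo}. A natural next question is whether the construction of \cite{gu} for $p=2$ extends to match the power of $\epsilon$ in (\ref{eq:rate}) for $p<2$.

\appendix

\section{Supporting Lemmas}\label{app:support}

We prove two standard facts here. The first is a weak form of the von Bahr--Esseen inequality \cite{vonbahr}.

\begin{lem}\label{lem:batch}
If $X_1,\dots,X_M$ are independent centered random vectors with $\BE\Norm{X_i}^p\le s^p$ for some $s>0$, then $\BE\Norm{\frac1M\sum_iX_i}\le3sM^{-1/q}$.
\end{lem}

\begin{proof}
Let $c=sM^{1/p}$, $Y_i=X_i\ind\{\Norm{X_i}\le c\}$ and $W_i=X_i-Y_i$.
Then $\BE\Norm{Y_i}^2\le c^{2-p}s^p=c^2/M$ and $\BE\Norm{W_i}\le c^{1-p}s^p=c/M$.
Since $X_i=(Y_i-\BE Y_i)+(W_i-\BE W_i)$, we get $\BE\Norm{\sum_iX_i}\le(\sum_i\BE\Norm{Y_i}^2)^{1/2}+2\sum_i\BE\Norm{W_i}\le3c$.
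\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
At the point $\omega=(x,y^*(x))$, let $J=-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}$ and $P=[\,I\ \ J\,]$, and let $Q$ consist of the last $d_y$ columns of $\nabla^2g$.
By the implicit function theorem, $y^*$ has Jacobian $J^\top$, whose norm is at most $\kappa$. Hence $y^*$ is $\kappa$-Lipschitz, and
\begin{equation}\label{eq:P}
\nabla\varphi(x)=P\nabla f(\omega),\qquad PQ=0,\qquad\Norm P\le2\kappa .
\end{equation}
Let primes denote the same objects at another point $x'$.
Then $(J-J')\nabla^2_{yy}g(\omega')=(P-P')Q'=P(Q'-Q)$, so $\Norm{J-J'}\le2\kappa^2\Norm{\omega-\omega'}$.
As $\Norm{\omega-\omega'}\le2\kappa\Norm{x-x'}$, we obtain
\begin{align*}
\Norm{\nabla\varphi(x)-\nabla\varphi(x')}&=\Norm{P(\nabla f(\omega)-\nabla f(\omega'))+(J-J')\nabla_yf(\omega')}\\
&\le(2\kappa\ell+2\kappa^2\ell)\Norm{\omega-\omega'}\le8\ell\kappa^3\Norm{x-x'}.\qedhere
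\end{align*}
\end{proof}

\section{Proofs for Results of Stochastic Bilevel Optimization}

\subsection{The Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Keep the notation of (\ref{eq:P}), and let $\omega_\lambda=(x,y_\lambda^*(x))$ and $d=y_\lambda^*(x)-y^*(x)$.
Strong convexity and the optimality of $y_\lambda^*(x)$ give $\mu\Norm d\le\Norm{\nabla_yg(\omega_\lambda)}=\Norm{\nabla_yf(\omega_\lambda)}/\lambda\le\ell/\lambda$, which is the first claim.

The vector $\nabla f(\omega_\lambda)+\lambda(\nabla g(\omega_\lambda)-\nabla g(\omega))$ has $x$-block $D^*\coloneqq D(x,y_\lambda^*(x),y^*(x))$ and $y$-block zero, so $P$ maps it to $D^*$. By (\ref{eq:P}),
\[
D^*-\nabla\varphi(x)=P\Big[\nabla f(\omega_\lambda)-\nabla f(\omega)+\lambda\big(\nabla g(\omega_\lambda)-\nabla g(\omega)-Qd\big)\Big].
\]
By Taylor's theorem, this has norm at most $2\kappa(\ell\Norm d+\lambda\ell\Norm d^2/2)\le3\ell\kappa^3/\lambda$.
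The second claim follows because $D$ is $2\lambda\ell$-Lipschitz in $y$ and $\lambda\ell$-Lipschitz in $z$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:inner}}\label{app:inner}

\begin{proof}
Let $r_k=Re^{-\eta\mu_hk}$ and $u_k=(\hat y_k-y^*)/r_k$. Then $r_K=r$, $\Norm{u_0}\le1/2$ and $\tau_k=r_{k+1}/(4\eta\Lambda)$.
The condition on $K$ says that
\begin{equation}\label{eq:eta}
\eta\ell_h\Lambda\le\frac1{16}\qquad\text{and}\qquad(\eta\mu_h\Lambda)^{p-1}\le\Big(\frac{\mu_hr}{128\sigma_h}\Big)^p .
\end{equation}

\emph{One step.} Condition on $\nu_0,\dots,\nu_{k-1}$ and suppose that $\Norm{u_k}\le1$. Write $\hat g=\nabla H(\hat y_k;\nu_k)$ and
\[
\bar u=\frac{\hat y_k-\eta\nabla h(\hat y_k)-y^*}{r_{k+1}},\qquad
v=\frac{\hat g-\nabla h(\hat y_k)}{\tau_k/2},\qquad
w=\frac{\clip(\hat g,\tau_k)-\nabla h(\hat y_k)}{\tau_k/2},
\]
so that $u_{k+1}=\bar u-w/(8\Lambda)$.
An exact gradient step with $\eta\le1/\ell_h$ multiplies the distance to $y^*$ by at most $1-\eta\mu_h\le r_{k+1}/r_k$. Hence $\Norm{\bar u}\le\Norm{u_k}\le1$.
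By (\ref{eq:eta}), we also have $\Norm{\nabla h(\hat y_k)}\le\ell_hr_k\le2\ell_hr_{k+1}\le\tau_k/2$.
Hence $\Norm w\le3$ always, and $w=v$ whenever $\Norm v\le1$. In particular,
\[
X\coloneqq\Lambda\Norm{u_{k+1}}^2-\Lambda\Norm{\bar u}^2=-\frac{\langle\bar u,w\rangle}4+\frac{\Norm w^2}{64\Lambda}
\qquad\text{satisfies}\qquad|X|\le\frac{\Norm w}3\le1 .
\]
We claim that, for every value of the noise,
\begin{equation}\label{eq:key}
e^X\le1-\frac{\langle\bar u,v\rangle}4+2\Norm v^p .
\end{equation}
If $\Norm v\le1$, then $w=v$ and $e^X\le1+X+X^2\le1-\frac14\langle\bar u,v\rangle+(\frac1{64}+\frac19)\Norm v^2$, where $\Norm v^2\le\Norm v^p$.
If $\Norm v>1$, the right-hand side of (\ref{eq:key}) is at least $1+\frac74\Norm v^p>e\ge e^X$.
This proves the claim. Since $v$ has mean zero, it follows that
\begin{equation}\label{eq:drift}
\BE\big[e^{\Lambda\Norm{u_{k+1}}^2}\,\big|\,\nu_0,\dots,\nu_{k-1}\big]\le(1+b_k)\,e^{\Lambda\Norm{u_k}^2},
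\qquad b_k\coloneqq2\Big(\frac{2\sigma_h}{\tau_k}\Big)^p .
\end{equation}

\emph{All steps.} Using $\sum_{j\ge0}e^{-p\eta\mu_hj}\le2/(\eta\mu_h)$ and then (\ref{eq:eta}), we get
\[
\sum_{k=0}^{K-1}b_k\le\frac4{\eta\mu_h}\Big(\frac{8\eta\Lambda\sigma_h}{r}\Big)^p
=4\Lambda(\eta\mu_h\Lambda)^{p-1}\Big(\frac{8\sigma_h}{\mu_hr}\Big)^p\le\frac\Lambda4 .
\]
Let $N$ be the first $k\le K$ with $\Norm{u_k}>1$, or $N=K$ if there is none, and let $V_k=\exp(\Lambda\Norm{u_{\min\{k,N\}}}^2)$.
Inequality (\ref{eq:drift}) applies when $k<N$, and $V_{k+1}=V_k$ otherwise. Thus $\BE V_{k+1}\le(1+b_k)\BE V_k$, and $\BE V_K\le e^{\Lambda/4}V_0\le e^{\Lambda/2}$.
If $\Norm{\hat y_K-y^*}>r$, then $\Norm{u_N}>1$ and so $V_K>e^\Lambda$. By Markov's inequality, this has probability at most $e^{-\Lambda/2}$.
\end{proof}

\subsection{The Proof of Lemma~\ref{lem:outer}}

\begin{proof}
Let $a_t=\Norm{\nabla\varphi(x_t)}$ and $d_t=g_t/\Norm{g_t}$. For any $x$ and any $\Norm d\le1$, smoothness gives
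\begin{equation}\label{eq:descent}
\langle\nabla\varphi(x),d\rangle\le\frac{\varphi(x)-\varphi(x-\eta_xd)}{\eta_x}+\frac{L\eta_x}2 .
\end{equation}
At $x=x_0$, this shows that $a_0\le\Delta/\eta_x+L\eta_x/2$. Hence $a_t\le a_0+L\eta_xt\le TA$ for all $t<T$, on every sample path.

On $\fE\setminus B_t$, we have $\langle\nabla\varphi(x_t),d_t\rangle\ge\Norm{g_t}-\gamma\ge a_t-2\gamma$. On $B_t$, this inner product is still at least $-a_t$.
Summing (\ref{eq:descent}) along the iterates therefore gives $\sum_{t<T}a_t(1-2\cdot\ind_{B_t})\le T(A+2\gamma)$ on $\fE$. Equivalently,
\begin{equation}\label{eq:path}
\bar a\le4\gamma+2A+4AZ\quad\text{on }\fE,\qquad\text{where}\quad
Z\coloneqq\sum_{t=0}^{T-1}c_t\Big(\ind_{B_t}-\frac14\Big),\quad c_t\coloneqq\frac{a_t}{TA}\in[0,1].
\end{equation}
Since $c_t$ is $\fF_t$-measurable, $\BE[e^{c_t\ind_{B_t}}\mid\fF_t]\le1+(e^{c_t}-1)/8\le1+c_t/4\le e^{c_t/4}$. Hence $\BE e^Z\le1$.
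The tail bound now follows from (\ref{eq:path}) and $\BP(Z>s)\le e^{-s}$.
The bound on $\BE[\bar a]$ follows because $\bar a\le4\gamma+2A+4Ae^Z+TA\,\ind_{\fE^c}$ on every sample path.
\end{proof}

\subsection{The Proof of Theorems~\ref{thm:exp} and~\ref{thm:hp}}\label{app:main}

\begin{proof}
We verify the hypotheses of Lemma~\ref{lem:outer}, with $L=8\ell\kappa^3$ from Proposition~\ref{prop:smooth}.

\emph{The event $\fE$.} Call round $t$ accurate if $\Norm{y_t-y_\lambda^*(x_t)}\le r$ and $\Norm{z_t-y^*(x_t)}\le r$. Let $\fE$ be the event that all $T$ rounds are accurate.
The point $y^*(x_t)$ moves by at most $\kappa\eta_x$ per round, and $y_\lambda^*(x_t)$ is always within $\kappa/\lambda$ of it.
So if $t=0$ or round $t-1$ is accurate, both inner sequences of round $t$ start within $R_0+r+2\kappa/\lambda+\kappa\eta_x=R/2$ of their targets.
Conditionally on the earlier rounds, Lemma~\ref{lem:inner} then applies to each sequence with $(\ell_h,\mu_h,\sigma_h)=(2\lambda\ell,\lambda\mu/2,2\lambda\sigma)$. Here $\sigma_h$ comes from Minkowski's inequality, and the requirements on $K,\eta,\tau_k$ are met by (\ref{eq:params}).
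Thus $t$ is the first inaccurate round with probability at most $2e^{-\Lambda/2}=\delta/(2T)$, and $\BP(\fE^c)\le\delta/2$.

\emph{The events $B_t$.} Let $\fF_t$ be generated by all samples drawn before the mini-batch of round $t$, and let
\[
B_t=\big\{\Norm{g_t-D(x_t,y_t,z_t)}>72\epsilon\big\}.
\]
Given $\fF_t$, the vector $g_t-D(x_t,y_t,z_t)$ is an average of $M$ independent centered vectors, each of $L^p$ norm at most $3\lambda\sigma$.
By Lemma~\ref{lem:batch}, its expected norm is at most $9\lambda\sigma M^{-1/q}\le9\epsilon$, so $\BP(B_t\mid\fF_t)\le1/8$.
On $\fE\setminus B_t$, Lemma~\ref{lem:bias} gives
\[
\Norm{g_t-\nabla\varphi(x_t)}\le\gamma\coloneqq72\epsilon+3\ell\kappa^3/\lambda+3\lambda\ell r=\fO(\epsilon).
\]

\emph{The two guarantees.} In Theorem~\ref{thm:exp}, we have $A\le9\epsilon$ and $T\,\BP(\fE^c)\le1/2$, so Lemma~\ref{lem:outer} gives $\BE[\bar a]=\fO(\epsilon)$.
Each step changes the gradient norm by at most $L\eta_x=8\epsilon$. Hence $\BE\Norm{\nabla\varphi(\hat x)}\le\BE[\bar a]+8\epsilon=\fO(\epsilon)$.

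In Theorem~\ref{thm:hp}, we have $A=9\sqrt{\Delta\ell\kappa^3/T}\le9\epsilon/\ln(2/\delta)$. Lemma~\ref{lem:outer} with $s=\ln(2/\delta)$ gives $\bar a=\fO(\epsilon)$ with probability at least $1-\delta$.

In both cases, the algorithm makes $3T(K+M)=\tilde\fO\big(T(\kappa+(\lambda\kappa\sigma/\epsilon)^q)\big)$ oracle calls.
Under (\ref{eq:regime}), we have $T=\tilde\fO(\Delta\ell\kappa^3/\epsilon^2)$ and $\lambda\kappa\sigma/\epsilon=\ell\kappa^4\sigma/\epsilon^2\ge\kappa$.
The count is then $\tilde\fO(\Delta\ell^{1+q}\kappa^{3+4q}\sigma^q\epsilon^{-2-2q})$, which is (\ref{eq:rate}).
\end{proof}

\section{Proofs for Results of Stochastic Minimax Optimization}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Strong concavity gives $\mu\Norm{y^*(x)-y^*(x')}\le\Norm{\nabla_yf(x',y^*(x))}\le\ell\Norm{x-x'}$, so $y^*$ is $\kappa$-Lipschitz.
By Danskin's theorem, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$, which is therefore $2\ell\kappa$-Lipschitz.
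Let $\fE$ be the event that $\Norm{y_t-y^*(x_t)}\le r$ for all $t<T$, and let $B_t=\{\Norm{g_t-\nabla_xf(x_t,y_t)}>24\epsilon\}$.
As in Appendix~\ref{app:main}, Lemma~\ref{lem:inner} gives $\BP(\fE^c)\le\delta/2$, and Lemma~\ref{lem:batch} gives $\BP(B_t\mid\fF_t)\le1/8$.
Lemma~\ref{lem:outer} now applies to $\Phi$ with $L=2\ell\kappa$ and $\gamma=24\epsilon+\ell r=\fO(\epsilon)$, and the upper bounds on $A$ and $L\eta_x$ used in Appendix~\ref{app:main} remain valid.
The number of oracle calls is $T(K+M)=\tilde\fO\big(\Delta\ell\kappa\epsilon^{-2}(\kappa+(\kappa\sigma/\epsilon)^q)\big)$.
\end{proof}

\end{document}
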